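# One Grid for the Whole Forest: A Short Proof of the Gaussian Process Limit of BART

Claude

*Autonomous unpublished manuscript*

## Abstract

McCartan and Huang (2026) proved that the Bayesian Additive Regression Trees (BART) prior on symmetric trees converges weakly to a Gaussian process as the number of trees grows. Their proof extends the Bickel–Wichura tightness theory for multiparameter processes. We give a one-page proof that needs neither a tightness criterion nor a central limit theorem. It conditions on the tree partitions, rounds to a single grid, and applies the elementary bound on the maximum of finitely many Gaussians twice. The same argument needs only one moment of the tree depth instead of $2p$, covers asymmetric trees, and yields a rate. Separately, we give a short proof of their learning rate for ridge regression on random tree features, without concentration inequalities.

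**Keywords** BART • Gaussian process • weak convergence • random features

## 1 Introduction

Bayesian Additive Regression Trees (BART; Chipman et al., 2010) places a prior on a regression function by summing many independent decision trees with Gaussian leaf values. At any finite set of points, the normalized sum is asymptotically Gaussian. Convergence of the whole random function is more delicate, because the function jumps at every cutpoint of every tree.

The main theorem of McCartan and Huang (2026, Theorem 3.1) establishes this convergence for symmetric trees. They bound mixed fourth moments of $p$-fold increments over pairs of blocks, using negative association of the splits. They then extend a fluctuation inequality of Bickel and Wichura (1971) by induction on the dimension, and deduce tightness.

We show that these steps can be avoided. Given its partitions, a forest of $T$ trees is exactly Gaussian, and its number of constant pieces is typically polynomial in $T$. A supremum over the cube therefore costs only a factor $\sqrt{\log T}$. Meanwhile, its conditional covariance approaches the limiting kernel at a polynomial rate, which absorbs that factor.

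### 1.1 Contributions

Section 3 states the Gaussian process limit under hypotheses weaker than those of McCartan and Huang, and with the same conclusion. The complete proof is Appendix A.1. Beyond basic facts about weak convergence, it quotes only Kolmogorov's continuity criterion. As in the original proof, that criterion serves only to choose a continuous version of the limit. Two short corollaries give a rate of convergence and treat the usual branching prior with continuous cutpoints.

Section 4 and Appendix B are independent of this proof. They reprove the other principal result of the same paper (Theorem 4.1 there), the learning rate for random tree features. We obtain the same rate with the same numbers of trees. We need only bounded noise variance, and no lower bound on the covariate density. Neither proof uses any lemma of the original paper.

### 1.2 Related Work

Three lines of research bear on our arguments: (1) infinite-tree limits of BART, (2) Gaussian approximation of random fields, and (3) the analysis of ridge regression and random features.

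Linero (2017) described the Gaussian limit and identified its correlation as the probability that two points share a leaf. Petrillo (2024) computed this probability for the standard prior. The proof of McCartan and Huang (2026) is the only earlier proof of functional convergence that we know. One could also approach the problem through a general empirical process theorem, such as that of Ossiander (1987), at the price of importing its chaining argument.

The ingredients of our proof are familiar elsewhere. Basteri and Trevisan (2024) and Favaro et al. (2023) study wide neural networks by conditioning to obtain an exact Gaussian law and then comparing covariances. Rounding to a growing grid and coupling there is a classical route to strong approximation (Dudley and Philipp, 1983). Wiederhold et al. (2026) also pass from finite-dimensional to functional approximation, for neural networks. Comparing two Gaussian vectors by adding noise built from the difference of their covariances is a known device; see Mies and Steland (2023) for a related construction. What we add is the observation that, for trees, one covariance error controls the approximation both on the grid and between its points.

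For the learning rate, McCartan and Huang extend the operator concentration analysis of Rudi and Rosasco (2017). We instead follow the exchangeability approach of Mourtada and Rosasco (2022), using the leave-one-out identity of Craven and Wahba (1979). The recent preprint *Refit or Average?* (arXiv:2612.48316) also combines a comparator bound with a leave-one-out identity for ridge regression on random trees. Our operator formulation of the approximation error follows Bach (2017), and we bound it by a variant of the golfing scheme of Gross (2011). Cohen et al. (2014) give related bounds on expected inverses.

## 2 Setup

All functions are defined on $[0,1]^p$. We write $\|\cdot\|_\infty$ for the supremum norm of a function or vector, and $\Rightarrow$ for weak convergence. Constants hidden in $\lesssim$ and $\asymp$ may depend on $p$, the prior, and the constants in our assumptions, but not on the number of trees or observations.

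### 2.1 Decision trees

A *tree* partitions the cube recursively by finitely many rules. Each rule separates $x_V<S$ from $x_V\ge S$, for a variable $V\in\{1,\dots,p\}$ and a cutpoint $S\in(0,1)$. The nonempty parts, called *leaves*, are boxes. We write $N$ for the number of distinct cutpoints, and $x\sim y$ when $x$ and $y$ share a leaf.

A *symmetric tree* of depth $D$ uses one rule $(V_\ell,S_\ell)$ throughout each level $\ell=1,\dots,D$. Thus $N\le D$, and there are at most $(D+1)^p$ leaves. Under the *symmetric prior* of McCartan and Huang, $D$ is random, and given $D$ all the $V_\ell$ and $S_\ell$ are independent. The $V_\ell$ have a common law with full support. The $S_\ell$ have distribution function $F_S$, whose density is continuous and strictly positive on $[0,1]$.

### 2.2 BART

Draw $T$ i.i.d. trees, and let $h_j$ take independent $\mathcal N(0,\sigma_\mu^2)$ values on the leaves of tree $j$. The BART function is
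$$
g_T=T^{-1/2}\sum_{j=1}^T h_j .
$$
Since $\sigma_\mu$ is only a scale factor, we set $\sigma_\mu=1$.

## 3 The Gaussian process limit

### 3.1 Covariance function

Given the partitions, $g_T$ is a centered Gaussian process with covariance
$$
k_T(x,y)=\frac1T\sum_{j=1}^T\mathbf 1\{x\sim y\text{ in tree }j\}.
$$
The mean of $k_T$ is the BART kernel $k(x,y)=\mathbb P[x\sim y]$. Our only assumption on the tree prior is that, for some $L,\alpha>0$ and all $x,y$,
$$
\mathbb E N<\infty
\qquad\text{and}\qquad
1-k(x,y)\le L\|x-y\|_\infty^\alpha. \tag{1}
$$

A symmetric prior with Lipschitz $F_S$ and $\mathbb ED<\infty$ satisfies (1) with $\alpha=1$. Indeed, $N\le D$, and each rule separates $x$ from $y$ with probability at most $\operatorname{Lip}(F_S)\|x-y\|_\infty$. A union bound gives $L=\operatorname{Lip}(F_S)\,\mathbb ED$.

### 3.2 Convergence result

Let $\mathcal D_p$ be the Skorokhod space of functions on $[0,1]^p$ that are continuous from above and have limits from every orthant. It contains the continuous functions and the step functions considered here. It is separable, its Borel $\sigma$-field is generated by the point evaluations, and the Skorokhod distance is at most the uniform distance (Neuhaus, 1971; Bickel and Wichura, 1971). We need nothing else about it.

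**Theorem 3.1.** *Under (1), $g_T\Rightarrow \mathrm{GP}(0,k)$ on $\mathcal D_p$ as $T\to\infty$. In particular, this holds for every symmetric prior with Lipschitz $F_S$ and $\mathbb ED<\infty$.*

Theorem 3.1 of McCartan and Huang is the symmetric case with $\mathbb E[D^{2p}]<\infty$.

*Proof sketch.* Lay down a grid whose mesh is a small negative power of $T$, and let $\Delta$ measure the difference between $k_T$ and $k$ on it. A leaf containing two opposite corners of a cell contains the whole cell, so the mesh and $\Delta$ bound the conditional variance of the rounding error. On the grid, $g_T$ and its limit have exactly the same law once noise of variance $\Delta$ is added to each. Both errors are maxima of polynomially many Gaussians with polynomially small variance. Appendix A.1 gives the full proof.

The estimates are explicit, so they also give a rate.

**Corollary 3.2.** *Assume (1), and let $G$ be a continuous version of $\mathrm{GP}(0,k)$. Uniformly over $T\ge2$ and bounded measurable $f:\mathcal D_p\to\mathbb R$ that are $1$-Lipschitz for $\|\cdot\|_\infty$,*
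$$
|\mathbb Ef(g_T)-\mathbb Ef(G)|\lesssim T^{-\alpha/(4p+4\alpha)}\sqrt{\log T}.
$$

Condition (1) does not require symmetry. Consider the branching prior of Chipman et al. (2010) with continuous cutpoints. A node at depth $\ell\ge 0$ splits with probability $a(1+\ell)^{-b}$, where $0<a\le1$ and $b>0$. Its variable is drawn from a fixed law, and its cutpoint is uniform on the node's range in that variable.

**Corollary 3.3.** *This branching prior satisfies (1) with $\alpha=1/2$, so Theorem 3.1 and Corollary 3.2 apply to it.*

## 4 Learning with random tree features

We now turn to regression. Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)$, independent of the trees. We assume that:

1. $X$ has a density bounded above by $\rho_+$.
2. $\operatorname{Var}(Y\mid X)\le\sigma^2$.
3. $g_0(x)=\mathbb E[Y\mid X=x]$ has norm at most $R$ in the reproducing kernel Hilbert space $\mathcal H$ of $k$.

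The assumptions of McCartan and Huang imply these. Let $\phi(x)$ list the leaf indicators of all $T$ trees, multiplied by $T^{-1/2}$, so that $\|\phi(x)\|_2=1$. The estimator is $\hat g=\phi^\top\hat\beta$, where $\hat\beta$ minimizes
$$
\sum_{i=1}^n\big(Y_i-\phi(X_i)^\top\beta\big)^2+n\lambda\|\beta\|_2^2 .
$$

**Theorem 4.1.** *Take a symmetric prior with $\mathbb P[D\ge p]>0$ and $\mathbb E[D^p]<\infty$. Let $\lambda\asymp n^{-2/3}(\log n)^{2(p-1)/3}$ and $T\ge c\,n^{2/3}(\log n)^{1-2(p-1)/3}$, with $c$ sufficiently large. Then, for all large $n$,*
$$
\sqrt{\mathbb E\big(\hat g(X)-g_0(X)\big)^2}\lesssim n^{-1/3}(\log n)^{(p-1)/3}.
$$
*If $D$ is bounded, $T\ge c\,n^{1/3}(\log n)^{1+2(p-1)/3}$ suffices.*

The proof is in Appendix B. Leaving one observation out bounds the risk by an approximation error plus the trace of the hat matrix. The Fourier coefficients of a box then supply the estimates on trees that these two terms require.

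## 5 Discussion

The Gaussian process limit rests on Gaussian leaf values, box-shaped leaves, and the two mild bounds in (1). Symmetry and higher moments of the depth play no part in it.

The method has two limitations. It uses the Gaussianity of the leaves in an essential way, so other leaf distributions would need a further approximation on the grid. We have also made no attempt to optimize the exponent in Corollary 3.2, and it would be interesting to find the true rate.

## References

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18(21).

Basteri, A. and Trevisan, D. (2024). Quantitative Gaussian approximation of randomly initialized deep neural networks. *Machine Learning* 113.

Bickel, P. J. and Wichura, M. J. (1971). Convergence criteria for multiparameter stochastic processes and some applications. *Ann. Math. Statist.* 42, 1656–1670.

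Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4, 266–298.

Cohen, M. B., Kyng, R., Pachocki, J. W., Peng, R. and Rao, A. (2014). Preconditioning in expectation. arXiv:1401.6236.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

Dudley, R. M. and Philipp, W. (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Z. Wahrsch. Verw. Gebiete* 62, 509–552.

Favaro, S., Hanin, B., Marinucci, D., Nourdin, I. and Peccati, G. (2023). Quantitative CLTs in deep neural networks. arXiv:2307.06092.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 1548–1566.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Linero, A. R. (2017). A review of tree-based Bayesian methods. *Commun. Stat. Appl. Methods* 24, 543–559.

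McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29. arXiv:2203.03237.

Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Neuhaus, G. (1971). On weak convergence of stochastic processes with multidimensional time parameter. *Ann. Math. Statist.* 42, 1285–1295.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 897–919.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.

*Refit or Average? Joint and Separate Ridge Fits on the Same Randomly Grown Trees.* Preprint, arXiv:2612.48316.

Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. *Adv. Neural Inf. Process. Syst.* 30.

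Wiederhold, L., Ayday, N. and Ghoshdastidar, D. (2026). Lifting finite-sample Gaussian approximation of wide neural networks to functional convergence. arXiv:2610.18166.

## A Proofs for the Gaussian process limit

### A.1 Proof of Theorem 3.1

If $Z_1,\dots,Z_J$ are centered Gaussians with variances at most $v$, then
$$
\mathbb E\max_i|Z_i|\le\sqrt{2v\log(2J)}. \tag{2}
$$
To see this, optimize over $t>0$ in Jensen's bound $\exp(t\,\mathbb E\max_i|Z_i|)\le 2Je^{t^2v/2}$.

Let $G\sim\mathrm{GP}(0,k)$ be independent of the forest. By (1), $\mathbb E|G(x)-G(y)|^{2q}\le C_q\|x-y\|_\infty^{\alpha q}$ for every $q>0$. Kolmogorov's criterion (Kallenberg, 2002, Theorem 3.23) says that such a bound with exponent $\alpha q>p$ yields a continuous version, which we take. By the portmanteau theorem, it suffices to show $\mathbb Ef(g_T)\to\mathbb Ef(G)$ for each bounded $f$ that is $1$-Lipschitz for the Skorokhod distance. Such an $f$ is also $1$-Lipschitz for $\|\cdot\|_\infty$.

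Let $\Gamma=\{0,\frac1m,\dots,1\}^p$ and $M=(m+1)^p$. Divide the cube into $m^p$ cells using the intervals $[0,\frac1m),\dots,[1-\frac1m,1]$, and let $\pi_m(x)$ be the lowest corner of the cell containing $x$. Let $K_T$ and $K$ be the $M\times M$ matrices of $k_T$ and $k$ on $\Gamma$, and let $\Delta$ be the Frobenius norm of $K_T-K$. Each entry of $K_T$ is an average of $T$ i.i.d. indicators, and $\mathbb EK_T=K$. Hence
$$
\mathbb E\Delta\le(\mathbb E\Delta^2)^{1/2}\le MT^{-1/2}.
$$

*Step 1: Between grid points.* Condition on the partitions. Let $a=\pi_m(x)$, and let $b\in\Gamma$ be the opposite corner of the same cell. A leaf is a box, so if it contains $a$ and $b$, it contains $x$. The centered Gaussian variable $g_T(x)-g_T(a)$ therefore has variance
$$
2\big(1-k_T(a,x)\big)\le2\big(1-k_T(a,b)\big)\le2(Lm^{-\alpha}+\Delta).
$$
Cut every axis at the interior grid points and at all cutpoints of all trees. This gives at most $(m+N_1+\dots+N_T)^p$ boxes, and $g_T-g_T\circ\pi_m$ is constant on each. Apply (2), and then average over the partitions using Cauchy–Schwarz and the concavity of the logarithm:
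$$
\mathbb E\|g_T-g_T\circ\pi_m\|_\infty
\le2\sqrt{\big(Lm^{-\alpha}+MT^{-1/2}\big)\log\big(2(m+T\,\mathbb EN)^p\big)}. \tag{3}
$$

*Step 2: On the grid.* The matrix $K_T-K+\Delta I$ is positive semidefinite, because the Frobenius norm dominates the operator norm. Given the partitions, draw
$$
U\sim\mathcal N(0,\Delta I),\qquad W\sim\mathcal N(0,K_T-K+\Delta I),
$$
independently of $g_T$ and $G$. Then $g_T|_\Gamma+U$ and $G|_\Gamma+W$ have the same conditional law, namely $\mathcal N(0,K_T+\Delta I)$. Every coordinate of $U$ and $W$ has conditional variance $\Delta$, since $K_T$ and $K$ both have unit diagonal. The map $z\mapsto f(z\circ\pi_m)$ is $1$-Lipschitz on $(\mathbb R^\Gamma,\|\cdot\|_\infty)$, so (2) gives
$$
|\mathbb Ef(g_T\circ\pi_m)-\mathbb Ef(G\circ\pi_m)|
\le\mathbb E\|U\|_\infty+\mathbb E\|W\|_\infty
\le2\sqrt{2MT^{-1/2}\log(2M)}. \tag{4}
$$

*Step 3: Choice of grid.* Take $m=\lceil T^{1/(2p+2\alpha)}\rceil$. Both $m^{-\alpha}$ and $MT^{-1/2}$ are then $O(T^{-\alpha/(2p+2\alpha)})$. By (3) and (4), for $T\ge2$,
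$$
|\mathbb Ef(g_T)-\mathbb Ef(G\circ\pi_m)|\lesssim T^{-\alpha/(4p+4\alpha)}\sqrt{\log T}, \tag{5}
$$
which tends to zero. Since $G$ is uniformly continuous, $G\circ\pi_m\to G$ uniformly. Thus $\mathbb Ef(G\circ\pi_m)\to\mathbb Ef(G)$ by bounded convergence. ∎

### A.2 Proof of Corollary 3.2

The proof of (5) applies to every $f$ in the statement. For each $l$, the function $G\circ\pi_{2l}-G\circ\pi_l$ is constant on each of $(2l)^p$ cells, with variance at most $2Ll^{-\alpha}$. Summing (2) over $l=m,2m,4m,\dots$ gives
$$
\mathbb E\|G-G\circ\pi_m\|_\infty\lesssim\sqrt{m^{-\alpha}\log(2m)}.
$$
For the $m$ of Step 3, this has the same order as the bound in (5). ∎

### A.3 Proof of Corollary 3.3

Draw rules at all nodes of the infinite binary tree, independently of the decisions to split. A given node at depth $\ell$ is internal with probability $q_\ell=\prod_{i=0}^\ell a(1+i)^{-b}$. Since $q_{\ell+1}/q_\ell\to0$, we have $\mathbb EN\le\sum_\ell2^\ell q_\ell\le\sum_\ell4^\ell q_\ell<\infty$.

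Given the variables, the node's width $w$ in its own variable $V$ is a product of at most $\ell$ independent uniforms. Hence $\mathbb Ew^{-1/2}\le2^\ell$. With $\delta=\|x-y\|_\infty$, its cutpoint falls between $x_V$ and $y_V$ with probability at most
$$
\mathbb E\min(1,\delta/w)\le\mathbb E\sqrt{\delta/w}\le2^\ell\sqrt\delta .
$$
A union bound over the nodes gives $1-k(x,y)\le\sqrt\delta\sum_\ell4^\ell q_\ell$. ∎

## B Proofs for random tree features

Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^p)$ with Lebesgue measure, $\preceq$ is the positive semidefinite order, and $0<\lambda\le1/2$.

### B.1 Preliminary results

Let $\nu$ range over vectors of $p$ odd integers. The functions $e_\nu(x)=e^{\mathrm i\pi\nu\cdot x}$ form an orthonormal basis of complex $L^2$, being the usual Fourier basis times a function of modulus one. Put $w_\nu=\prod_v\nu_v^{-2}$. Integrating one coordinate at a time shows that every box $Q$ satisfies
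$$
|\langle\mathbf 1_Q,e_\nu\rangle|^2\le w_\nu. \tag{6}
$$
For $t\ge1$, at most $2^pt(1+\log t)^{p-1}$ indices satisfy $\prod_v|\nu_v|\le t$, as one sees by summing a harmonic series in each of $p-1$ coordinates. Taking $t=(\lambda s)^{-1/2}$ gives
$$
d_\lambda:=\sum_\nu\min(1,w_\nu/\lambda)=\int_0^1\#\{\nu:w_\nu\ge\lambda s\}\,ds\lesssim\lambda^{-1/2}\log^{p-1}(1/\lambda). \tag{7}
$$

The next lemma takes the place of operator concentration.

**Lemma B.1.** *Let $B_1,\dots,B_T$ be i.i.d. self-adjoint operators on real $L^2$ with $\mathbb EB_j=I$ and $\varepsilon I\preceq B_j\preceq\kappa I$, where $\varepsilon>0$. Let $\bar B$ be their average. If $T\ge2\kappa\log(e/\varepsilon)$, then $\mathbb E\langle r,\bar B^{-1}r\rangle\le14\|r\|^2$ for every $r$.*

*Proof.* Take $\|r\|=1$. Since $\varepsilon\le1\le\kappa$, we have $T\ge2\kappa\ge2$ and $s:=\lfloor T/2\rfloor\ge T/3$. Define $r_0=r$ and $r_j=r_{j-1}-B_jz_j$, where
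$$
z_j=r/s\quad(j\le s),\qquad z_j=r_{j-1}/\kappa\quad(j>s).
$$
Each $z_j$ is independent of $B_j$, and $\mathbb EB_j^2\preceq\kappa I$. The vector $r_s$ is the average of the $s$ independent centered vectors $(I-B_j)r$, so $\mathbb E\|r_s\|^2\le\kappa/s$. For $j>s$, expanding the square gives $\mathbb E\|r_j\|^2\le(1-1/\kappa)\,\mathbb E\|r_{j-1}\|^2$. Therefore
$$
\sum_j\mathbb E\|z_j\|^2\le\frac2s\le\frac6T,
\qquad
\mathbb E\|r_T\|^2\le\frac\kappa s\,e^{-T/(2\kappa)}\le\varepsilon .
$$
Put $y=\sum_jB_jz_j$ and $u=\bar B^{-1}y$. By Cauchy–Schwarz,
$$
\langle u,y\rangle^2\le\sum_j\langle u,B_ju\rangle\sum_j\langle z_j,B_jz_j\rangle=T\langle u,y\rangle\sum_j\langle z_j,B_jz_j\rangle .
$$
Hence $\mathbb E\|\bar B^{-1/2}y\|^2\le T\sum_j\mathbb E\|z_j\|^2\le6$. Also $\mathbb E\|\bar B^{-1/2}r_T\|^2\le1$, because $\bar B\succeq\varepsilon I$. Since $r=y+r_T$, we get $\mathbb E\|\bar B^{-1/2}r\|^2\le2\cdot6+2\cdot1$. ∎

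**Lemma B.2.** *Take the prior of Theorem 4.1. Let $\kappa=2/\lambda$ or, if $D$ is bounded, $\kappa=1+Cd_\lambda$ for a sufficiently large constant $C$. If $T\ge2\kappa\log(2e/\lambda)$, then*
$$
\mathbb E\min_\beta\big\{\|\phi^\top\beta-g_0\|^2+\lambda\|\beta\|_2^2\big\}\le14\lambda R^2 .
$$

*Proof.* Let $A_ju=\sum_Q\langle u,\mathbf 1_Q\rangle\mathbf 1_Q$, where $Q$ runs over the leaves of tree $j$. Then $0\preceq A_j\preceq I$, since $\langle u,\mathbf 1_Q\rangle^2\le\int_Qu^2$. The mean $\Sigma=\mathbb EA_j$ is the integral operator with kernel $k$. Set
$$
B_j=(\Sigma+\lambda)^{-1/2}(A_j+\lambda)(\Sigma+\lambda)^{-1/2},\qquad r=(\Sigma+\lambda)^{-1/2}g_0 .
$$
Let $\bar A$ be the average of the $A_j$. Solving the quadratic problem shows that the minimum in the statement equals
$$
\lambda\langle g_0,(\bar A+\lambda)^{-1}g_0\rangle=\lambda\langle r,\bar B^{-1}r\rangle .
$$
For $u=(\Sigma+\lambda)^{-1}g_0$, the reproducing property gives
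$$
\|r\|^2=\langle g_0,u\rangle=\langle g_0,\Sigma u\rangle_{\mathcal H}\le R\langle u,\Sigma u\rangle^{1/2}\le R\|r\|,
$$
so $\|r\|\le R$. We have $\mathbb EB_j=I$ and $(\lambda/2)I\preceq B_j\preceq(2/\lambda)I$, so Lemma B.1 settles the first case.

For bounded $D$, it remains to prove $A_j\preceq Cd_\lambda(\Sigma+\lambda)$, which implies $B_j\preceq(1+Cd_\lambda)I$. Let $\chi_s(x)=\prod_v\operatorname{sign}(x_v-s_v)$ for $s\in[0,1]^p$. The event $\{D\ge p,\ V_1=1,\dots,V_p=p\}$ has positive probability. Given this event for tree $j$, the vector $S=(S_1,\dots,S_p)$ has a density bounded below, and $\chi_S$ is almost everywhere a signed sum of boundedly many leaf indicators. Cauchy–Schwarz then gives $\langle u,\chi_S\rangle^2\lesssim\langle u,A_ju\rangle$ for every real $u\in L^2$. Taking expectations,
$$
\langle u,\Sigma u\rangle\gtrsim\int_{[0,1]^p}\langle u,\chi_s\rangle^2\,ds=(2/\pi)^{2p}\sum_\nu w_\nu|\langle u,e_\nu\rangle|^2 .
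$$
The equality is Parseval's identity, because $\int_0^1\operatorname{sign}(x-t)e^{\mathrm i\pi lx}\,dx=\frac{2\mathrm i}{\pi l}e^{\mathrm i\pi lt}$ for odd $l$. By (6) and Cauchy–Schwarz, every box $Q$ now satisfies
$$
\langle u,\mathbf 1_Q\rangle^2\le\sum_\nu\frac{w_\nu}{w_\nu+\lambda}\cdot\sum_\nu(w_\nu+\lambda)|\langle u,e_\nu\rangle|^2\lesssim d_\lambda\langle u,(\Sigma+\lambda)u\rangle .
$$
Summing over the boundedly many leaves of a tree finishes the proof. ∎

### B.2 Proof of Theorem 4.1

Take $n$ large enough that $2/n\le\lambda\le1/2$. By (7),
$$
d_\lambda\lesssim n^{1/3}(\log n)^{2(p-1)/3}\asymp n\lambda .
$$
The assumed number of trees therefore meets the requirement of Lemma B.2 in both cases.

*Leaving one out.* Draw $n+1$ observations. Let $\Phi$ have rows $\phi(X_i)^\top$, and put $\gamma_i=g_0(X_i)$ and $\xi_i=Y_i-\gamma_i$. The hat matrix $H=\Phi\Phi^\top(\Phi\Phi^\top+n\lambda I)^{-1}$ satisfies $0\preceq H\preceq I$ and $H\preceq\Phi\Phi^\top/(n\lambda)$. In particular, $H_{ii}\le1/2$.

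Let $\hat g^{(i)}$ be the estimator computed without observation $i$. Adding the observation $(X_i,\hat g^{(i)}(X_i))$, with the penalty $n\lambda$ held fixed, does not change this fit. Thus $\hat g^{(i)}(X_i)=H_{ii}\hat g^{(i)}(X_i)+\sum_{j\ne i}H_{ij}Y_j$, that is,
$$
(1-H_{ii})\big(\hat g^{(i)}(X_i)-\gamma_i\big)=(H\gamma-\gamma)_i+\sum_{j\ne i}H_{ij}\xi_j .
$$
Given the trees and covariates, the $\xi_j$ are independent and centered, with variance at most $\sigma^2$. Square, take expectations, and sum over $i$. Exchangeability and $\operatorname{tr}H^2\le\operatorname{tr}H$ give
$$
(n+1)\,\mathbb E\big(\hat g(X)-g_0(X)\big)^2\le4\,\mathbb E\|H\gamma-\gamma\|_2^2+4\sigma^2\,\mathbb E\operatorname{tr}H. \tag{8}
$$

*Bounding the bias.* Since $H\gamma$ is the ridge fit to $\gamma$, every $\beta$ satisfies
$$
\|H\gamma-\gamma\|_2^2\le\|\Phi\beta-\gamma\|_2^2+n\lambda\|\beta\|_2^2 .
$$
Take the minimizer in Lemma B.2, which depends only on the trees. As $\rho_+\ge1$, we obtain $\mathbb E\|H\gamma-\gamma\|_2^2\le14(n+1)\rho_+\lambda R^2$.

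*Bounding the trace.* Let $P$ be the orthogonal projection in $\mathbb C^{n+1}$ onto the span of the vectors $(e_\nu(X_i))_i$ with $w_\nu\ge\lambda$. The two upper bounds on $H$ give
$$
\operatorname{tr}H=\operatorname{tr}(PHP)+\operatorname{tr}\big((I-P)H(I-P)\big)\le\operatorname{rank}P+\frac{\|(I-P)\Phi\|_F^2}{n\lambda}.
$$
Each column of $\Phi$ consists of the values of some $T^{-1/2}\mathbf 1_Q$ at the $X_i$. Truncating the Fourier series of this function to $\{w_\nu\ge\lambda\}$ gives a vector in the range of $P$. By (6), given the trees, the expected squared distance of the column from that range is at most $(n+1)\rho_+T^{-1}\sum_{w_\nu<\lambda}w_\nu$. The expected number of columns is at most $T\,\mathbb E(D+1)^p$. Hence
$$
\mathbb E\operatorname{tr}H\lesssim\#\{\nu:w_\nu\ge\lambda\}+\sum_{w_\nu<\lambda}\frac{w_\nu}\lambda=d_\lambda .
$$

Substituting both bounds into (8),
$$
\mathbb E\big(\hat g(X)-g_0(X)\big)^2\lesssim\lambda+\frac{d_\lambda}{n}\lesssim n^{-2/3}(\log n)^{2(p-1)/3}.
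$$
Taking square roots proves the theorem. ∎
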